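# Hidden Objectives of the Iterative Regularized Incremental Projected Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IR-IG method of Amini and Yousefian minimizes a function $h$ over the minimizers of a convex finite sum, provided that the regularization parameter $\lambda_k$ dominates the stepsize $\gamma_k$. We ask which point the method selects when this condition is dropped. For smooth components, we show that the cyclic order creates a second upper level objective $\Phi$, which is convex and explicit. The method minimizes $h$, a combination of $h$ and $\Phi$, or $\Phi$ alone, according to the limit of $\gamma_k^2/\lambda_k$. No error bound or nondegeneracy condition is needed, and curved constraints may be active. For subanalytic data, we find the limit for all power schedules with $\sum_k\gamma_k\lambda_k=\infty$. There is a finite hierarchy of hidden levels, and the ratio of the two exponents decides where $h$ enters it. Every chain of compact convex semialgebraic sets occurs as such a hierarchy.

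## I. Introduction

The selection problem studied in [1] is

$$\text{minimize } h(x)\quad\text{subject to}\quad x\in X^*\triangleq\arg\min_{y\in X}f(y),\qquad f\triangleq\sum_{i=1}^m f_i. \tag{$P_f^h$}$$

We write $x_h^*$ for its solution and $f^*$ for the lower level optimal value. Unlike [1], we require differentiable components.

**Assumption 1 (Problem properties).**

(a) $X\subset\mathbb R^n$ is nonempty, compact and convex, and lies in an open convex set $U$.

(b) Each $f_i$ is convex with a Lipschitz gradient on $U$.

(c) $h$ is closed, finite on $U$ and $\mu_h$-strongly convex. It may be nondifferentiable.

IR-IG takes projected steps on the functions $f_i+\frac{\lambda_k}{m}h$ in cyclic order. Consider the schedules

$$\gamma_k=\frac{\gamma_0}{(k+1)^a},\qquad \lambda_k=\frac{\lambda_0}{(k+1)^b},\qquad a,b,\gamma_0,\lambda_0>0,\quad a+b\le 1. \tag{1}$$

Convergence to $x_h^*$ is proved in [1] for $b<a$, $a>0.5$ and $a+b<1$. Every schedule in (1) gives $h$ infinite total weight $\sum_k\gamma_k\lambda_k$, so one might expect the same limit for all of them. This is false. Our question is which problem the method solves instead.

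### A. An example problem

Let $x=(t,y)$, $X=[-\frac32,\frac32]\times[-1,1]$, $h(x)=\frac12\|x\|^2$ and

$$f_1=y+\frac{y^2}{2(2+t)},\qquad f_2=y+\frac{y^2}{2(2-t)},\qquad f_3=-2y+\frac{y^2}{2}. \tag{2}$$

The components are convex, $X^*=[-\frac32,\frac32]\times\{0\}$ and $x_h^*=0$. We will see that, under (1), the iterates converge to $0$ if and only if $b<2a$. If $b>2a$, they converge to $(\frac43,0)$ from every starting point. Exchanging the first two agents moves this limit to $(-\frac43,0)$.

### B. Existing results

**(i) Iterative regularization.** The incremental schemes of [1], [13] are analyzed with $\gamma_k/\lambda_k\to0$. Methods that use the full gradient of a smooth lower level [19], [20], [22] need no such condition, but they have no cycle through the components.

**(ii) Limit cycles.** Under-relaxed cyclic projection is the incremental gradient method for squared distances. Without relaxation, its cycles have no variational characterization for three or more sets [5]. As the stepsize vanishes, bounded families of cycles cluster at lower level solutions, and [6] gives conditions for their convergence. They can also oscillate [9]. These works do not give an objective that distinguishes between lower level solutions.

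**(iii) Implicit regularization.** Modified losses and drift terms for sampling without replacement are derived in [7], [21] by expansions in the stepsize. For independent noise, [14] derives a limiting dynamics along a manifold of minimizers under a rank condition on the Hessian. We instead seek the limit of one run with diminishing parameters.

**(iv) Ideas used here.** Mishchenko, Khaled and Richtárik [16] compare the inner iterates with a minimizer shifted by partial sums of component gradients. Their error of order $\gamma^3$ per cycle already suggests that $b<2a$ suffices without constraints. We extend their shift to projected steps and identify the leading term of the error. Selection through rescaled variational limits goes back to [2], [3]. Tracking a path of finite length is used in [4], and the finite length of definable regularization paths is noted in [8].

### C. Main contributions

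Let $c_i$ be the gradient of $f_i$ on $X^*$, where it is constant, and put $s_i=c_1+\dots+c_i$ and $s_0=0$. If $X^*$ meets the interior of $X$, the hidden objective is

$$\Phi(x)=\min_{z\in\mathbb R^n}\frac12\sum_{i=1}^m\big\langle z-s_{i-1},\nabla^2f_i(x)(z-s_{i-1})\big\rangle,\qquad x\in X^*. \tag{3}$$

In general, $\Phi$ also contains the curvature of $X$. Theorem 1 shows how $\Phi$ competes with $h$. Theorem 2 describes all further hidden levels for subanalytic data, and Theorem 3 shows that these levels can be prescribed. Theorem 4 gives the rate allowed by the wider parameter range. To our knowledge, neither the objective $\Phi$ nor the hierarchy has been identified before.

**Table I. Limits of IR-IG under (1).**

| Result | Lower level data | Exponents | The iterates approach |
|---|---|---|---|
| [1] | convex | $b<a$, $a>0.5$, $a+b<1$ | $x_h^*$ |
| Theorem 1 | Lipschitz Hessians | $b<2a$ | $x_h^*$ |
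| Theorem 1 | Lipschitz Hessians | $b=2a$ | $\arg\min_{X^*}(\gamma_0^2\Phi+\lambda_0h)$ |
| Theorem 1 | Lipschitz Hessians | $b>2a$ | $\arg\min_{X^*}\Phi$ |
| Theorem 2 | subanalytic, Lipschitz gradients | $\theta_j<b/a<\theta_{j+1}$ | $\arg\min_{S_j}h$, with $X^*=S_0\supsetneq\dots\supsetneq S_p$ |

**Notation.** The projection onto $X$ is $\mathcal P_X$, and the tangent and normal cones are $\mathcal T_X$ and $\mathcal N_X$. We put $D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. The letter $C$ denotes constants that do not vary with the iteration or the current stepsize.

Section II recalls the method. Sections III and IV treat the first hidden objective and the hierarchy. Section V gives the rate, and Section VI lists what remains open.

## II. Algorithm outline

**Algorithm 1 (IR-IG [1]).** Choose $x_0\in X$ and $r<1$. For $k\ge0$, set $x_{k,0}=x_k$. For $i=1,\dots,m$, pick $g_{k,i}\in\partial h(x_{k,i-1})$ and compute

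$$x_{k,i}=\mathcal P_X\Big(x_{k,i-1}-\gamma_k\big(\nabla f_i(x_{k,i-1})+\tfrac{\lambda_k}{m}g_{k,i}\big)\Big).$$

Set $x_{k+1}=x_{k,m}$. The output is $\bar x_N=\sum_{k<N}\gamma_k^rx_k\big/\sum_{k<N}\gamma_k^r$.

In all our results $\sum_k\gamma_k^r=\infty$. Hence, if $x_k$ approaches a convex set, so does $\bar x_N$, and we state convergence for $x_k$ only.

**Remark 1.** On $X$, the gradients of the $f_i$ and the subgradients of $h$ are bounded by constants $C_f$ and $C_h$. Thus $x_{k,i}-x_k=O(\gamma_k)$. Fix a Lipschitz constant $L$ of the $\nabla f_i$ so large that $U$ contains all points within distance $2C_f/L$ of $X$. The descent lemma, applied to the nonnegative function $D_{f_i}(\cdot,y)$, gives

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le 2L\,D_{f_i}(x,y),\qquad x,y\in X. \tag{4}$$

Adding (4) to the same inequality with $x$ and $y$ exchanged shows that $\nabla f_i$ is $1/L$-cocoercive on $X$. So, for $\gamma\le1/L$,

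$$\|x-y-\gamma(\nabla f_i(x)-\nabla f_i(y))\|^2\le\|x-y\|^2-\tfrac\gamma L\|\nabla f_i(x)-\nabla f_i(y)\|^2. \tag{5}$$

**Lemma 1 (Lemma 2.1 of [17]).** Let $\phi_1,\dots,\phi_m$ be convex, with subgradients bounded by $G$ on a closed convex set $Y$. Let $y^+$ result from $y\in Y$ by one cycle of projected subgradient steps with stepsize $\gamma$. Then, for $z\in Y$,

$$\|y^+-z\|^2\le\|y-z\|^2-2\gamma\sum_i(\phi_i(y)-\phi_i(z))+m^2G^2\gamma^2.$$

## III. Convergence analysis

Throughout this section, Assumption 1 and the following condition hold.

**Assumption 2.** $X=\{x\in U:q_j(x)\le0\text{ for all }j\}$ for finitely many convex functions $q_j$, all negative at some point $x^s\in U$. The $f_i$ and $q_j$ have Lipschitz Hessians on $U$.

Under this Slater condition, $\mathcal N_X(x)$ is generated by the gradients of the active constraints, and $\mathcal T_X(x)$ is its polar. Both cones are polyhedral.

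Fix $x^\circ$ in the relative interior of $X^*$, and put $c_i=\nabla f_i(x^\circ)$ and $K=\mathcal T_X(x^\circ)$. For $x\in X^*$,

$$0=\langle\nabla f(x^\circ),x-x^\circ\rangle+\sum_iD_{f_i}(x,x^\circ).$$

Every term is nonnegative, hence zero. By (4), $\nabla f_i=c_i$ on $X^*$.

We first find the shape of a cycle near $X^*$.

**Lemma 2 (The linearized cycle).** There are $u_0,\dots,u_m\in K$ with $u_i=\mathcal P_K(u_{i-1}-c_i)$ and $u_m=u_0$. Any two such cycles differ by a translation. For every $x\in X^*$, the vectors $n_i\triangleq u_{i-1}-c_i-u_i$ lie in $\mathcal N_X(x)$, and the polyhedron

$$Z(x)\triangleq\{z:\ z+u_i\in\mathcal T_X(x),\ \langle n_i,z+u_i\rangle=0\ \text{ for } i=1,\dots,m\}$$

is nonempty.

*Proof.* Let $Q:K\to K$ be the composition of the $m$ steps. For $0<\epsilon<1$, the contraction $(1-\epsilon)Q$ has a fixed point $u^\epsilon\in K$. Since $\langle\sum_ic_i,\cdot\rangle\ge0$ on $K$, Lemma 1 with $z=0$ gives

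$$\|Qu^\epsilon\|^2\le(1-\epsilon)^2\|Qu^\epsilon\|^2+C.$$

Hence $\|u^\epsilon-Qu^\epsilon\|=\epsilon\|Qu^\epsilon\|=O(\sqrt\epsilon)$. The map $Q$ is piecewise affine, so $(I-Q)(K)$ is a finite union of polyhedra. This set is closed and therefore contains $0$, which gives a cycle.

For two cycles, firm nonexpansiveness of $\mathcal P_K$ gives

$$\|u_i-u_i'\|^2+\|n_i-n_i'\|^2\le\|u_{i-1}-u_{i-1}'\|^2.$$

Summing over $i$ yields $n_i=n_i'$, so $u_i-u_i'$ does not depend on $i$.

Since $K$ is a cone, $n_i\in\mathcal N_X(x^\circ)$ and $\langle n_i,u_i\rangle=0$. Thus $\langle n_i,\cdot\rangle$ attains its maximum over $X$ at a relative interior point of $X^*$. It is therefore constant on $X^*$, and $n_i\in\mathcal N_X(x)$.

Finally, let $q_j$ be active at $x$. Then $\langle\nabla q_j(x),x^\circ-x\rangle\le0$. In case of equality, $\nabla q_j(x)\in\mathcal N_X(x^\circ)$, so $\langle\nabla q_j(x),u_i\rangle\le0$. Hence $Z(x)$ contains every sufficiently large multiple of $x^\circ-x$. ∎

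**Definition 1 (The hidden objective).** For $x\in X^*$, let

$$\Lambda_i(x)=\Big\{\eta\ge0:\ \eta_jq_j(x)=0\text{ for all }j,\ \ \sum_j\eta_j\nabla q_j(x)=n_i\Big\}.$$

This set is nonempty and compact by Lemma 2 and the Slater condition. Define

$$\kappa_i(x,v)=\max_{\eta\in\Lambda_i(x)}\sum_j\eta_j\langle v,\nabla^2q_j(x)v\rangle,$$

$$G_x(v_0,\dots,v_m)=\frac12\sum_{i=1}^m\Big(\langle v_{i-1},\nabla^2f_i(x)v_{i-1}\rangle+\kappa_i(x,v_i)\Big),$$

$$\Phi(x)=\inf_{z\in Z(x)}G_x(z+u_0,\dots,z+u_m).$$

Here $\kappa_i$ is the usual curvature term of second-order analysis [18, Ch. 13]. The function $\Phi$ is finite and nonnegative, and it does not involve $h$.

If $X^*$ meets the interior of $X$, then $x^\circ$ is an interior point. In that case $n_i=0$, $\kappa_i=0$, and we may take $u_i=-s_i$. Any $z$ can be moved into $Z(x)$ by adding a multiple of $x^\circ-x$, and each $\nabla^2f_i(x)$ annihilates this vector. This gives (3).

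Without an error bound, the distance from the iterates to $X^*$ can be much larger than $\gamma_k$. An additive Taylor remainder could then exceed the terms of order $\gamma_k^2$ that we need. The next lemma gives a relative error, even when the Hessian is singular.

**Lemma 3 (A relative Taylor bound).** Let $\phi$ be convex with a Lipschitz Hessian near $x$, and let $H=\nabla^2\phi(x)$. For each $\epsilon>0$ and all $y$ sufficiently close to $x$,

$$D_\phi(y,x)\ge\frac{1-\epsilon}{2}\langle y-x,H(y-x)\rangle.$$

*Proof.* Let $M>0$ be a Lipschitz constant of the Hessian. Put $w=y-x\ne0$ and $\psi=D_\phi(\cdot,x)$. The function $B(v)=D_\phi(y+v,x+v)$ is nonnegative, and

$$\nabla B(v)=\int_0^1\big(\nabla^2\phi(x+v+tw)-\nabla^2\phi(x+v)\big)w\,dt.$$

So $\nabla B$ is $2M\|w\|$-Lipschitz, and $\|\nabla B(0)\|\le M\|w\|^2/2$. As in Glaeser's inequality [11], apply the descent lemma at $v=-\nabla B(0)/(2M\|w\|)$, which has norm at most $\|w\|/4$. Since $B(0)=\psi(y)$ and $\nabla B(0)=\nabla\psi(y)-Hw$, we obtain

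$$\|\nabla\psi(y)-Hw\|^2\le4M\|w\|\,\psi(y). \tag{6}$$

Let $\bar w$ be the projection of $w$ onto the range of $H$, and put $\sigma^2=\langle w,Hw\rangle$. Then $\|\bar w\|\le\beta\sigma$, where $\beta$ depends only on $H$. Put $\delta=\beta\sqrt{M\|w\|}$. The segment from $y$ to $y-\bar w$ stays within distance $\|w\|$ of $x$. Taylor's formula and (6) give

$$\begin{aligned}0\le\psi(y-\bar w)&\le\psi(y)-\langle\nabla\psi(y),\bar w\rangle+\tfrac12(1+\delta^2)\sigma^2\\&\le\psi(y)+2\delta\sigma\sqrt{\psi(y)}-\tfrac12(1-\delta^2)\sigma^2\\&\le(1+\delta)\psi(y)-\tfrac12(1-2\delta-\delta^2)\sigma^2.\end{aligned}$$

The claim follows because $\delta\to0$ as $y\to x$. ∎

We now express $\Phi$ as the least energy of a small cycle. Put

$$\psi_i(y)=D_{f_i}(y,x^\circ),\qquad \ell_i(y)=\langle n_i,x^\circ-y\rangle.$$

These functions are convex and nonnegative on $X$. They do not change if $x^\circ$ is replaced by another point of $X^*$. For $\mathbf w=(w_0,\dots,w_m)\in X^{m+1}$, define

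$$E(\mathbf w)=\sum_{i=1}^m\big(\psi_i(w_{i-1})+\ell_i(w_i)\big).$$

Since $\sum_i(c_i+n_i)=0$, we have $E(y,\dots,y)=f(y)-f^*$. We say that a sequence of pairs $(\gamma,\mathbf w)$ *shrinks to* $x$ if

$$\gamma\to0^+,\qquad w_0\to x,\qquad w_i-w_0=\gamma(u_i-u_0)+o(\gamma)\ \text{ for all } i.$$

**Proposition 1 (Variational description of $\Phi$).** Let $x\in X^*$.

(a) Along every sequence that shrinks to $x$, $\liminf E(\mathbf w)/\gamma^2\ge\Phi(x)$.

(b) For each $\epsilon>0$ there are vectors $z,e_0,\dots,e_m$ such that, for all small $\gamma$, the points $w_i=x+\gamma(z+u_i)+\gamma^2e_i$ lie in $X$ and satisfy $E(\mathbf w)\le\gamma^2(\Phi(x)+\epsilon)$.

(c) $\Phi$ is convex and lower semicontinuous on $X^*$.

*Proof.* (a) We may pass to a subsequence and assume that $E(\mathbf w)/\gamma^2$ has a finite limit. Put $v_i=(w_i-x)/\gamma$ and $z'=v_0-u_0$. These vectors may be unbounded. However, for $i=1,\dots,m$,

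$$v_i=z'+u_i+o(1),\qquad v_i\in\mathcal T_X(x),\qquad \langle n_i,v_i\rangle=-\ell_i(w_i)/\gamma=O(\gamma).$$

So $z'$ violates the linear conditions defining $Z(x)$ by $o(1)$. By Hoffman's bound [12], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation. Hence there are points $z\in Z(x)$ with $v_i=z+u_i+o(1)$ for $i=0,\dots,m$.

For every $\eta\in\Lambda_i(x)$,

$$\ell_i(w_i)=\sum_j\eta_j\big(D_{q_j}(w_i,x)-q_j(w_i)\big)\ge\sum_j\eta_jD_{q_j}(w_i,x).$$

Applying Lemma 3 to all $f_i$ and $q_j$ gives $E(\mathbf w)/\gamma^2\ge(1-o(1))G_x(v_0,\dots,v_m)$. The function $\sqrt{G_x}$ is a seminorm, hence globally Lipschitz. Therefore $\sqrt{G_x(v_0,\dots,v_m)}\ge\sqrt{\Phi(x)}-o(1)$, which proves (a).

(b) Choose $z\in Z(x)$ such that the vectors $v_i=z+u_i$ satisfy $G_x(v_0,\dots,v_m)<\Phi(x)+\epsilon/2$. For $i\ge1$, minimize $-\langle n_i,e\rangle$ subject to

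$$\langle\nabla q_j(x),e\rangle+\tfrac12\langle v_i,\nabla^2q_j(x)v_i\rangle\le0\quad\text{for all } j \text{ active at } x.$$

By linear programming duality, the optimal value is $\kappa_i(x,v_i)/2$. Let $e_i$ be an optimal solution plus $\delta(x^s-x)$, where $\delta>0$, and put $e_0=e_m$. The displayed inequalities are then strict. Since $v_i\in\mathcal T_X(x)$, Taylor's formula gives $w_i\in X$ for small $\gamma$. It also gives

$$E(\mathbf w)/\gamma^2\to G_x(v_0,\dots,v_m)+\delta\sum_i\ell_i(x^s).$$

It remains to take $\delta$ small.

(c) Take the tuples from (b) at two points of $X^*$. A convex combination of these tuples shrinks to the same combination of the points. As $E$ is convex and $\epsilon$ is arbitrary, (a) shows that $\Phi$ is convex.

Now let $x^l\to x$ in $X^*$. Apply (b) at $x^l$ with $\epsilon=1/l$, taking $\gamma$ so small that $\gamma(1+\|z\|+\max_i\|e_i\|)\le1/l$. The resulting sequence shrinks to $x$, so (a) gives $\Phi(x)\le\liminf\Phi(x^l)$. ∎

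We return to the iterates. Define $\nu_{k,i}\in\mathcal N_X(x_{k,i})$ by

$$x_{k,i}=x_{k,i-1}-\gamma_k\big(\nabla f_i(x_{k,i-1})+\tfrac{\lambda_k}{m}g_{k,i}+\nu_{k,i}\big), \tag{7}$$

and put

$$\rho_k=\gamma_k^2+\lambda_k,\qquad \mathcal E_k=E(x_{k,0},\dots,x_{k,m})+\frac{\gamma_k}{4}\sum_{i=1}^m\|\nu_{k,i}-n_i\|^2.$$

**Lemma 4 (A recursive bound).** Let $\gamma_k>0$ be non-increasing, let $\lambda_k\ge0$, and let $\rho_k\to0$. For every $x\in X^*$ and $\epsilon>0$ there are numbers $W_k\ge0$ such that $W_k-\frac12\|x_k-x\|^2\to0$ and, for large $k$,

$$W_{k+1}\le W_k-\gamma_k\Big((1-4L\gamma_k)\mathcal E_k-\gamma_k^2(\Phi(x)+\epsilon)+\lambda_k\big(h(x_k)-h(x)\big)\Big)+C\gamma_k^2\rho_k.$$

*Proof.* Write $\gamma=\gamma_k$ and $\lambda=\lambda_k$, and take $z,e_i,w_i$ from Proposition 1(b). Put

$$d_{k,i}=x_{k,i}-x-\gamma(z+u_i),\qquad \zeta_i=\nabla\psi_i(x_{k,i-1})+\tfrac\lambda mg_{k,i},\qquad \Delta_i=\nu_{k,i}-n_i.$$

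By (7) and the definition of $n_i$, we have $d_{k,i}+\gamma\Delta_i=d_{k,i-1}-\gamma\zeta_i$. Squaring gives

$$\tfrac12\|d_{k,i}\|^2=\tfrac12\|d_{k,i-1}\|^2-\gamma\langle\zeta_i,d_{k,i-1}\rangle-\gamma\langle\Delta_i,d_{k,i}\rangle+\tfrac{\gamma^2}2\big(\|\zeta_i\|^2-\|\Delta_i\|^2\big).$$

Now substitute $d_{k,i}=x_{k,i}-w_i+\gamma^2e_i$ in the inner products. Convexity, the Lipschitz continuity of $h$ on $X$, and $w_i\in X$ give

$$\begin{aligned}\langle\zeta_i,x_{k,i-1}-w_{i-1}\rangle&\ge\psi_i(x_{k,i-1})-\psi_i(w_{i-1})+\tfrac\lambda m\big(h(x_k)-h(x)\big)-C\gamma\lambda,\\ \langle\Delta_i,x_{k,i}-w_i\rangle&\ge\ell_i(x_{k,i})-\ell_i(w_i).\end{aligned}$$

Young's inequality bounds the remaining terms:

$$\gamma^3|\langle\zeta_i,e_{i-1}\rangle|+\gamma^3|\langle\Delta_i,e_i\rangle|\le\tfrac{\gamma^2}2\|\zeta_i\|^2+\tfrac{\gamma^2}4\|\Delta_i\|^2+C\gamma^4.$$

By (4), $\|\zeta_i\|^2\le4L\psi_i(x_{k,i-1})+2\lambda^2C_h^2$. Summing over $i$, we obtain

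$$\tfrac12\|d_{k,m}\|^2\le\tfrac12\|d_{k,0}\|^2-\gamma\Big((1-4L\gamma)\mathcal E_k-E(\mathbf w)+\lambda\big(h(x_k)-h(x)\big)\Big)+C\gamma^2\rho_k.$$

Since $u_m=u_0$, we have $d_{k+1,0}-d_{k,m}=(\gamma_k-\gamma_{k+1})(z+u_0)$. Hence $\frac12\|d_{k+1,0}\|^2\le\frac12\|d_{k,m}\|^2+C'(\gamma_k-\gamma_{k+1})$ for some $C'\ge0$. Set $W_k=\frac12\|d_{k,0}\|^2+C'\gamma_k$ and use the bound on $E(\mathbf w)$ from Proposition 1(b). ∎

**Theorem 1 (The problem solved by IR-IG).** Let Assumptions 1 and 2 hold. Let $\gamma_k>0$ be non-increasing and $\lambda_k\ge0$, with both sequences tending to zero. Suppose that

$$\sum_k\gamma_k(\gamma_k^2+\lambda_k)=\infty,\qquad \frac{\gamma_k^2}{\gamma_k^2+\lambda_k}\to\tau\in[0,1].$$

Then, for every $x_0\in X$, the distance from $x_k$ to the set

$$S=\arg\min_{x\in X^*}\big(\tau\Phi(x)+(1-\tau)h(x)\big)$$

tends to zero. If $\tau<1$, this set is a single point.

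*Proof.* Let $F=\tau\Phi+(1-\tau)h$, with minimum $F^*$ on $X^*$. By Proposition 1(c), $S$ is nonempty, compact and convex, and it is a single point if $\tau<1$. Put

$$F_k=\big((1-4L\gamma_k)\mathcal E_k+\lambda_kh(x_k)\big)/\rho_k.$$

Suppose that $x_k\to y$ along a subsequence on which $F_k$ is bounded above. We claim that $y\in X^*$ and that $\liminf F_k\ge F(y)$ along this subsequence.

Indeed, $\mathcal E_k=O(\rho_k)\to0$, so $f(y)-f^*=E(y,\dots,y)=0$. If $\tau=0$, the inequality follows from $\mathcal E_k\ge0$. If $\tau>0$, then $\mathcal E_k=O(\gamma_k^2)$, and therefore $\nu_{k,i}\to n_i$. Also $\nabla f_i(x_{k,i-1})\to c_i$. By (7), the cycles of the method shrink to $y$, and Proposition 1(a) proves the claim.

Fix $\delta>0$. By the claim and the compactness of $X$, there is $\epsilon>0$ such that, for large $k$,

$$\operatorname{dist}(x_k,S)\ge\delta\quad\Longrightarrow\quad F_k\ge F^*+3\epsilon.$$

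Apply Lemma 4 with this $\epsilon$ at each point of a finite $\delta$-net in $S$. Let $W_k$ be the minimum of the resulting sequences. For large $k$,

$$W_{k+1}\le W_k-\gamma_k\rho_k(F_k-F^*-2\epsilon).$$

So, for large $k$, there are two cases.

- If $\operatorname{dist}(x_k,S)\ge\delta$, then $W_{k+1}\le W_k-\epsilon\gamma_k\rho_k$.
- Otherwise $x_{k+1}$ is within $2\delta+o(1)$ of the net, so $W_{k+1}\le3\delta^2$.

The second case occurs infinitely often, because $\sum_k\gamma_k\rho_k=\infty$ and $W_k\ge0$. Thus $W_k\le3\delta^2$ eventually, and $\limsup\operatorname{dist}(x_k,S)^2\le6\delta^2$. Let $\delta\to0$. ∎

This proves the three rows of Table I that refer to Theorem 1. The choice $\lambda_k=0$ is also allowed. Hence the ordinary projected incremental gradient method, with $\gamma_k\downarrow0$ and $\sum_k\gamma_k^3=\infty$, solves the bilevel problem with upper level $\Phi$.

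**Remark 2 (The example).** In (2), the $y$-coordinates of $s_0,s_1,s_2$ are $0,1,2$. On $X^*$, the only nonzero entries of the Hessians are the $yy$-entries $H_1=\frac1{2+t}$, $H_2=\frac1{2-t}$ and $H_3=1$. Formula (3) gives

$$\Phi(t)=\frac{H_1H_2+H_2H_3+4H_1H_3}{2(H_1+H_2+H_3)}=\frac{11-3t}{2(8-t^2)},\qquad \Phi'(t)=\frac{(3t-4)(6-t)}{2(8-t^2)^2}.$$

The limiting value of $t$ is therefore $0$ for $b<2a$ and $\frac43$ for $b>2a$. For $b=2a$, it is the root of $\lambda_0t+\gamma_0^2\Phi'(t)=0$, which lies in $(0,\frac43)$. Exchanging $f_1$ and $f_2$ replaces $t$ by $-t$.

## IV. The hierarchy of hidden levels

When $b>2a$ and $\Phi$ has several minimizers, Theorem 1 does not say which one is selected. It need not be the one preferred by $h$, because further hidden levels may act first. In this section we keep Assumption 1 and replace Assumption 2 by the following condition.

**Assumption 3.** The set $X$ and the restrictions of the $\nabla f_i$ to $X$ are globally subanalytic.

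This holds, for instance, if $X$ is semialgebraic and each $f_i$ is semialgebraic or real analytic on $U$. Nothing further is required of $h$.

Globally subanalytic sets are closed under first-order definitions. We use two facts about them; see [10, 4.1 and 5.2] and [15].

**(F1)** A real function of $\gamma$ defined from globally subanalytic maps and real powers is monotone on some interval $(0,\delta)$.

**(F2)** For a globally subanalytic function $\varrho(\xi,\gamma)\ge0$ there is a finite set $\Theta\subset\mathbb Q$ with the following property. For each $\xi$, either $\varrho(\xi,\gamma)=0$ for all small $\gamma>0$, or $\varrho(\xi,\gamma)/\gamma^s$ has a finite positive limit as $\gamma\to0^+$ for some $s\in\Theta$. We call $\infty$ or $s$, respectively, the *order* of $\varrho(\xi,\cdot)$.

For $0<\gamma\le1/L$ and $w\in\mathbb R^n$, let $T_\gamma w$ be the result of one unregularized cycle started at $\mathcal P_X(w)$. Define the residual

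$$R_\gamma=(I-T_\gamma)/\gamma.$$

By (5), $T_\gamma$ is nonexpansive, so $R_\gamma$ is maximal monotone. By Brouwer's theorem, $R_\gamma$ has a zero in $X$. The standard facts on monotone operators used below are in [18, Ch. 12].

**Lemma 5 (Limits of the residual).** For every $\theta>0$ there is a maximal monotone operator $A_\theta$ with the following properties.

(a) If $v\in A_\theta(x)$, there is a curve $w(\gamma)\to x$, with monotone coordinates for small $\gamma$, such that $\gamma^{-\theta}R_\gamma(w(\gamma))\to v$.

(b) If $\gamma_l\to0$, $w_l\to x$ and $\gamma_l^{-\theta}R_{\gamma_l}(w_l)\to v$, then $v\in A_\theta(x)$.

(c) $\operatorname{dom}A_\theta\subseteq X^*$. If $\theta<1$, then $A_\theta^{-1}(0)=X^*$.

(d) If $X^*\subset\operatorname{int}X$, then $A_\theta$ is the subdifferential of a closed proper convex function.

*Proof.* The resolvent $J_\gamma=(I+\gamma^{-\theta}R_\gamma)^{-1}$ is firmly nonexpansive and has a fixed point in $X$. So $J_\gamma(y)$ is bounded in $\gamma$ for each $y$, and by (F1) it has a limit $J(y)$ as $\gamma\to0$. The map $J$ is firmly nonexpansive on $\mathbb R^n$. By Minty's theorem, $J=(I+A_\theta)^{-1}$ for a maximal monotone operator $A_\theta$.

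(a) Take $w(\gamma)=J_\gamma(x+v)$.

(b) Pass to the limit in $w_l=J_{\gamma_l}(w_l+\gamma_l^{-\theta}R_{\gamma_l}(w_l))$, using nonexpansiveness. This gives $x=J(x+v)$.

(c) For $x^*\in X^*$ and $w\in\mathbb R^n$, Lemma 1 and $\|\mathcal P_X(w)-x^*\|\le\|w-x^*\|$ give

$$\langle R_\gamma(w),w-x^*\rangle\ge f(\mathcal P_X(w))-f^*-C\gamma. \tag{8}$$

Along a curve from (a), $R_\gamma(w(\gamma))\to0$. Thus $x=\lim T_\gamma w(\gamma)\in X$, and (8) gives $x\in X^*$. For $w=J_\gamma(x^*)$, inequality (8) gives $\|w-x^*\|^2\le C\gamma^{1-\theta}$. Hence $J(x^*)=x^*$ when $\theta<1$.

(d) Let $v^l\in A_\theta(x^l)$ for $l=1,\dots,N$, with indices taken modulo $N$. Let $w^l$ be the curves from (a). For small $\gamma$, no projection acts in the cycle $w^l=w_0^l,\dots,w_m^l$. With $g_i^l=\nabla f_i(w_{i-1}^l)$, we thus have $R_\gamma(w^l)=\sum_ig_i^l$. By (5),

$$\frac\gamma L\sum_i\|g_i^l-g_i^1\|^2\le\|w^l-w^1\|^2-\|T_\gamma w^l-T_\gamma w^1\|^2=O(\gamma^{1+\theta}).$$

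Hence $g_i^l-g_i^1=O(\gamma^{\theta/2})$ and $w_i^l-w_i^{l+1}=w^l-w^{l+1}+O(\gamma^{1+\theta/2})$. The cyclic monotonicity of $\nabla f_i$ now gives

$$0\le\sum_l\langle g_i^l-g_i^1,w_{i-1}^l-w_{i-1}^{l+1}\rangle=\sum_l\langle g_i^l,w^l-w^{l+1}\rangle+O(\gamma^{1+\theta}).$$

Sum over $i$, divide by $\gamma^\theta$ and let $\gamma\to0$. We obtain $\sum_l\langle v^l,x^l-x^{l+1}\rangle\ge0$. A maximal monotone operator that is cyclically monotone is the subdifferential of a closed proper convex function. ∎

**Proposition 2 (Convergence of $\{x_k\}$).** Under (1), put $\theta=b/a$ and $\alpha=\lambda_0/\gamma_0^\theta$. Then $x_k$ converges to the unique solution $\hat x$ of

$$0\in A_\theta(x)+\alpha\,\partial h(x).$$

*Proof.* Since $\operatorname{dom}A_\theta\subset\operatorname{int}\operatorname{dom}h$, the sum is maximal monotone. It is also strongly monotone, so it has exactly one zero. Choose $\xi\in\partial h(\hat x)$ with $-\alpha\xi\in A_\theta(\hat x)$, and let $w_k=w(\gamma_k)$ come from Lemma 5(a). Since $\lambda_k=\alpha\gamma_k^\theta$,

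$$w_k\to\hat x,\qquad \sum_k\|w_{k+1}-w_k\|<\infty,\qquad T_{\gamma_k}w_k=w_k+\gamma_k\lambda_k(\xi+o(1)). \tag{9}$$

Let $y_{k,0}=\mathcal P_X(w_k),\dots,y_{k,m}=T_{\gamma_k}w_k$ be the unregularized cycle. All these points tend to $\hat x$. By (5) and the nonexpansiveness of $\mathcal P_X$,

$$\|x_{k,i}-y_{k,i}\|^2\le\|x_{k,i-1}-y_{k,i-1}\|^2-\tfrac{2\gamma_k\lambda_k}{m}\langle g_{k,i},x_{k,i-1}-\hat x\rangle+o(\gamma_k\lambda_k).$$

By strong convexity, the inner product is at least $\langle\xi,x_k-\hat x\rangle+\mu_h\|x_k-w_k\|^2-o(1)$. Summing over $i$ gives

$$\|x_{k+1}-T_{\gamma_k}w_k\|^2\le(1-2\mu_h\gamma_k\lambda_k)\|x_k-w_k\|^2-2\gamma_k\lambda_k\langle\xi,x_k-\hat x\rangle+o(\gamma_k\lambda_k).$$

By (9), the left side equals $\|x_{k+1}-w_k\|^2-2\gamma_k\lambda_k\langle\xi,x_k-\hat x\rangle+o(\gamma_k\lambda_k)$. So $V_k=\|x_k-w_k\|^2$ satisfies

$$V_{k+1}\le(1-2\mu_h\gamma_k\lambda_k)V_k+o(\gamma_k\lambda_k)+C\|w_{k+1}-w_k\|.$$

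A nonnegative sequence with $V_{k+1}\le(1-t_k)V_k+o(t_k)+\beta_k$ tends to zero if $t_k\in[0,1]$, $\sum_kt_k=\infty$ and $\sum_k|\beta_k|<\infty$ [23, Lemma 2.5]. Hence $x_k\to\hat x$. ∎

**Theorem 2 (The hierarchy).** Let Assumptions 1 and 3 hold. There are an integer $p\ge0$, rational numbers $1\le\theta_1<\dots<\theta_p$, and nonempty compact convex sets

$$X^*=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_p,$$

depending only on $X$ and the ordered components, with the following properties. Put $\theta_0=0$ and $\theta_{p+1}=\infty$. For every $h$ and every schedule (1), the iterates converge to a limit that does not depend on $x_0$.

(a) If $\theta_j<b/a<\theta_{j+1}$, the limit is the minimizer of $h$ over $S_j$.

(b) If $b/a=\theta_j$, the limit lies in $S_{j-1}$ and solves $0\in\gamma_0^{\theta_j}A_{\theta_j}(x)+\lambda_0\partial h(x)$. Moreover, $S_j=A_{\theta_j}^{-1}(0)$.

(c) If $X^*\subset\operatorname{int}X$, there are closed proper convex functions $\Phi_j$ with $S_j=\arg\min_{S_{j-1}}\Phi_j$. The limit in (b) then minimizes $\gamma_0^{\theta_j}\Phi_j+\lambda_0h$ over $S_{j-1}$.

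(d) If Assumption 2 also holds, then $\theta_1\ge2$. Equality holds exactly when $\Phi$ is not constant, and in that case $S_1=\arg\min_{X^*}\Phi$.

*Proof.* Apply (F2) to

$$\varrho(x,\epsilon,\gamma)=\min\{\|R_\gamma(w)\|:\|w-x\|\le\epsilon\},\qquad x\in X^*,\ \epsilon>0.$$

Let $\omega(x)$ be the least order of $\varrho(x,\epsilon,\cdot)$ over all $\epsilon>0$. The function $\omega$ takes finitely many values, all in $\mathbb Q\cup\{\infty\}$. We claim that

$$\{\omega>\theta\}=A_\theta^{-1}(0)\subseteq\operatorname{dom}A_\theta\subseteq\{\omega\ge\theta\}. \tag{10}$$

If $\omega(x)>\theta$, then $\gamma^{-\theta}\varrho(x,\epsilon,\gamma)\to0$ for every $\epsilon$. A diagonal sequence and Lemma 5(b) give $0\in A_\theta(x)$. Conversely, if $v\in A_\theta(x)$, then $x\in X^*$, and Lemma 5(a) gives $\varrho(x,\epsilon,\gamma)\le(\|v\|+o(1))\gamma^\theta$ for every $\epsilon$. So $\omega(x)\ge\theta$, with strict inequality if $v=0$. This proves (10).

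By (10) and Lemma 5(c), $\omega\ge1$. Let $\theta_1<\dots<\theta_p$ be the finite values of $\omega$, and put $S_j=\{\omega>\theta_j\}$. These sets decrease strictly. For $j\ge1$ they are zero sets of maximal monotone operators, hence closed and convex. They are nonempty because, by Lemma 5(b), they contain every cluster point of zeros of $R_\gamma$ as $\gamma\to0$. Convergence and (b) now follow from Proposition 2 and (10).

(a) For $\theta_j<\theta<\theta_{j+1}$, all the sets in (10) equal $S_j$. Take $\hat x$ and $\xi$ as in Proposition 2. Then $\hat x\in S_j$, and the monotonicity of $A_\theta$ gives $\langle\xi,y-\hat x\rangle\ge0$ for all $y\in S_j$. Thus $\hat x$ minimizes $h$ over $S_j$.

(c) By Lemma 5(d), $A_{\theta_j}=\partial\Phi_j$ for some $\Phi_j$. The statement follows from (b).

(d) Take $h=\frac12\|\cdot-y\|^2$ and $\gamma_0=\lambda_0=1$. By Proposition 2, the limit is $(I+A_\theta)^{-1}(y)$. Compare this with Theorem 1 for all $y$. We obtain $A_\theta=\mathcal N_{X^*}$ for $\theta<2$, and $A_2=\partial\Phi$ with $\Phi=+\infty$ outside $X^*$. By (10), $\omega\ge2$ and $\{\omega>2\}=\arg\min_{X^*}\Phi$. ∎

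Two agents suffice to produce a hierarchy of any length.

**Theorem 3 (Prescribing the hierarchy).** Let $p\ge1$, let $2\le\theta_1<\dots<\theta_p$ be rational, and let $Y_0\supsetneq\dots\supsetneq Y_p$ be nonempty compact convex semialgebraic subsets of $\mathbb R^d$. There is a problem with $m=2$, $n=d+1$ and $X^*\subset\operatorname{int}X$ that satisfies Assumptions 1 and 3, has these thresholds, and has $S_j=Y_j\times\{0\}$.

*Proof.* Let $X$ be a closed ball containing $Y_0\times\{0\}$ in its interior, and let $U$ be a larger open ball. Choose $B$ such that $\beta_j(t)=B-\operatorname{dist}(t,Y_j)^2\ge1$ for all $(t,y)\in U$ and all $j$. Put

$$\phi(t,y)=\operatorname{dist}(t,Y_0)^2+\sum_{j=1}^p\frac{|y|^{\theta_j}}{\beta_j(t)^{\theta_j-1}},\qquad f_1=\phi+y,\qquad f_2=\phi-y.$$

The perspective function $|y|^\theta\beta^{1-\theta}$ is jointly convex and non-increasing in $\beta>0$, and each $\beta_j$ is concave. So $\phi$ is convex. It is semialgebraic with a Lipschitz gradient, and $X^*=Y_0\times\{0\}$. It remains to compute $\omega$. Near $X^*$, no projection acts when $\gamma$ is small.

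Let $t\in Y_{j-1}$. Then $\nabla_t\phi(t,y)=O(|y|^{\theta_j})$. By the intermediate value theorem, some $y\in(0,\gamma)$ satisfies $2y=\gamma(1+\partial_y\phi(t,y))$. Since $\phi$ is even in $y$, the two steps send $(t,y)$ to $(t,-y)$ and back, up to errors $O(\gamma^{1+\theta_j})$. Hence $\omega(t,0)\ge\theta_j$. For $t\in Y_p$ the errors vanish, so $\omega(t,0)=\infty$.

Now let $t\in Y_0\setminus Y_j$, and fix $t^*\in Y_p$. Each summand of $\phi(\cdot,y)$ is minimized at $t^*$. Thus, for some $c>0$ and all $(t',y)$ near $(t,0)$,

$$\langle\nabla_t\phi(t',y),t'-t^*\rangle\ge\phi(t',y)-\phi(t^*,y)\ge c|y|^{\theta_j}.$$

By cocoercivity, a step from $(t',y)$ with $\gamma\le1/L$ decreases $\|t'-t^*\|^2$ by at least $c\gamma|y|^{\theta_j}$. Near $(t,0)$, the two values of $y$ used in a cycle differ by at least $\gamma/2$, so one of them has $|y|\ge\gamma/4$. Therefore $\|R_\gamma\|\ge c'\gamma^{\theta_j}$ on a fixed neighborhood of $(t,0)$, for some $c'>0$ and all small $\gamma$. Hence $\omega(t,0)\le\theta_j$.

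Together, these bounds give $\omega=\theta_j$ on $(Y_{j-1}\setminus Y_j)\times\{0\}$. ∎

## V. Rate analysis

For nondifferentiable components, the lower level rate in [1] is $O(N^{-1/2+\epsilon})$. The wider range $b<2a$ allows a faster rate for smooth components while keeping the intended limit.

**Theorem 4 (A rate with correct selection).** Let Assumptions 1 and 2 hold, and suppose that $\nabla f=0$ on $X^*$. Under (1) with $b<2a$, we have $\bar x_N\to x_h^*$ and

$$f(\bar x_N)-f^*=O(N^{-b}).$$

In particular, $a=\frac13$ and $b=\frac23-\epsilon$ give the rate $O(N^{-2/3+\epsilon})$ for $0<\epsilon<\frac23$. No schedule (1) with $b\ge\frac23$ selects $x_h^*$ on all such problems.

*Proof.* Convergence follows from Theorem 1. Since $\sum_ic_i=0$, we have $f-f^*=\sum_i\psi_i$. The descent lemma and (4) give

$$\psi_i(x_k)\le2\psi_i(x_{k,i-1})+L\|x_k-x_{k,i-1}\|^2.$$

Hence $f(x_k)-f^*\le2\mathcal E_k+C\gamma_k^2$. By Lemma 4, for large $k$,

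$$f(x_k)-f^*\le4(W_k-W_{k+1})/\gamma_k+C\rho_k.$$

Multiply by $\gamma_k^r$ and sum by parts. Since $W_k$ is bounded and $\gamma_k^{r-1}$ is non-decreasing,

$$\sum_{k<N}\gamma_k^r\big(f(x_k)-f^*\big)\le C\Big(1+\gamma_{N-1}^{r-1}+\sum_{k<N}\gamma_k^r\rho_k\Big)=O\big(N^{a-ar}+N^{1-ar-b}\big).$$

Here we used $\rho_k=O(k^{-b})$ and $ar+b<1$. Divide by $\sum_{k<N}\gamma_k^r$, which has order $N^{1-ar}$. The rate follows from the convexity of $f$ and $b\le1-a$.

Finally, $b\ge\frac23$ and $a+b\le1$ imply $b\ge2a$. Problem (2) satisfies the assumptions, and by Remark 2 its limit then differs from $x_h^*$. ∎

## VI. Concluding remarks

For smooth convex components, the cyclic order ranks the lower level solutions independently of $h$. The regularizer takes precedence over a hidden level of order $\gamma_k^\theta$ when $\lambda_k/\gamma_k^\theta\to\infty$, and yields to it when this ratio tends to zero.

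The first level can be trivial. For example, (3) is constant when each $f_i$ is a strictly convex function of a linear form, as in logistic regression, because the Hessians are then constant on $X^*$.

Two questions remain open. We have not determined whether the operators $A_{\theta_j}$ are always subdifferentials when $X^*$ touches the boundary of $X$. We have also not treated nondifferentiable components, for which a cycle need not be nonexpansive.
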